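# ESTIMATES WITH THE RATES OF THE INDEPENDENT CASE, UP TO LOGARITHMS, IN GENERAL MODELS UNDER WEAK DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameter is to be estimated from $n$ terms of a stationary $\varphi$-mixing sequence with summable coefficients. The model is arbitrary apart from a qualitative domination condition. For bounded losses which are squared Hilbert distances, including the $L_1$, Hellinger and testing losses, the risk function of any estimate based on $cn/\log^2 n$ independent observations can be matched, up to a constant factor and a polynomially small remainder. If the coefficients merely tend to zero, the same holds with $n^{1-o(1)}$ independent observations, so minimax exponents are unchanged. There is a version for $\beta$-mixing, under a bound on the variance of sums and with an additional remainder. Under a logarithmic mixing rate, a version in probability holds for every metric loss with polynomially bounded Kolmogorov entropy, at the cost of further logarithms. The estimates are not explicit. An example shows that the comparison fails for general decision problems.

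*Key words and phrases:* Comparison of experiments, Kolmogorov's entropy, minimax risk, $\varphi$-mixing, $\beta$-mixing, rate of convergence.

## 1. Introduction

Let $\{Z_j\}$ be a strictly stationary sequence, and suppose that some feature of the common distribution of its terms is to be estimated from $Z_1,\dots,Z_n$. This framework includes forecasting. If $Z_j=(X_j,Y_j)$, where $X_j$ lists recent values of a time series and $Y_j$ is a later value, then any characteristic of the conditional law of $Y_j$ given $X_j$ is such a feature. Roussas and Yatracos (1996) treated the regression-type problem, in which this conditional law is known up to a $q$-smooth function on $[0,1]^d$. Under $\varphi$-mixing with summable coefficients, they obtained a minimum distance estimate with $L_1$-error of order $n^{-q/(2q+d)}$. This is the order found by Yatracos (1989, 1992) for independent observations.

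Conclusions of the same kind have since been reached in many problems. Examples are Viennet (1997) and Neumann (1998) for densities, Baraud *et al.* (2001) for penalized least squares, and Ziemann *et al.* (2024) and Deb and Mukherjee (2024) for empirical risk minimization. Each proof relies on the structure of a particular estimate. Our aim is to decide whether the phenomenon depends on the problem at all.

The standard device which applies to every problem is thinning. A set of $m$ observations, spaced $n/m$ apart, is within $m\beta(n/m)$ in total variation of an independent sample; see Berbee (1979), Yu (1994), and Barrera and Gobet (2021). For coefficients of order $k^{-a}$ this requires $m=o(n^{a/(1+a)})$, which changes the exponent of the rate. For logarithmically decreasing coefficients it yields only a power of $\log n$.

We show that, up to logarithms, dependence costs no more in a general estimation problem than it costs in the variance of a sample mean. Suppose that the sequence is $\varphi$-mixing, that variances of sums are inflated by a factor of at most $v$, and that the model satisfies a domination condition. For the bounded "Hilbertian" losses defined below, $n$ observations are then as good as $cn/(v\log^3n)$ independent ones, up to a constant factor in the risk and a polynomially small remainder. Under any polynomial mixing rate, $cn/\log^2n$ is obtained. The comparison is between entire risk functions, so it also carries over adaptive estimates and oracle inequalities. No smoothness, entropy or density bounds are involved. Under $\beta$-mixing there is one more remainder term. A second theorem covers arbitrary metric losses, under a polynomial bound on the entropy and a mixing rate $O((\log k)^{-6})$.

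These results cannot be proved by extracting a nearly independent sample from the data. Proposition 3.1 shows that, under polynomial $\varphi$-mixing, every such extraction may lose a power of $n$. We work instead with Bayes risks. The gain from one more independent observation is expressed through the integral of a single data-dependent function. The dependent observations which follow can estimate this integral, and this allows the independent observation to be traded for a random number of them.

Comparing experiments through quadratic Bayes risks, one observation at a time, is in the spirit of the "less noisy" order of Körner and Marton (1977); see Polyanskiy and Wu (2017) and Makur and Polyanskiy (2018). The integral is estimated by a trimmed mean, whose robustness is studied in Lugosi and Mendelson (2021). The new step is the trade itself, inequality (3.5).

Our estimates come from the minimax theorem. They depend on the model and on the dependence bounds, and no algorithm is offered. The problem-specific results above remain sharper wherever they avoid logarithms, and under geometric mixing we do not improve on thinning. Whether the logarithms can be removed in general is left open.

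Section 2 contains the definitions, the assumptions and two lemmas. The main results are stated and proved in Section 3. The lemmas and Proposition 3.1 are proved in the Appendix. Throughout, $[x]$ is the integral part of $x$ and logarithms are natural.

## 2. Definitions, assumptions, and preliminary results

The observations take values in a standard Borel space $\mathcal Z$. A model is a family $\{Q_\theta;\theta\in\Theta\}$ of laws of stationary sequences $\{Z_j; j\in\mathbb Z\}$, and $P_\theta$ denotes the law of $Z_1$. The index $\theta$ comprises everything unknown, including the dependence structure. An estimate *in the independent case* is a function of independent observations $W_1,\dots,W_m$ with law $P_\theta$.

**Definition 2.1.** Consider the total variation distance between the conditional law of $(Z_j)_{j\ge k}$, given $(Z_j)_{j\le0}$, and its unconditional law. Its essential supremum is $\varphi(k)$ and its expectation is $\beta(k)$. Thus $\beta(k)\le\varphi(k)$.

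**Definition 2.2.** A loss $w$ on a set $\mathcal T$ is *Hilbertian* if $w(s,t)=\|\Phi(s)-\Phi(t)\|^2$ for some map $\Phi$ from $\mathcal T$ into the unit ball of a separable Hilbert space. The set $\mathcal T$ carries the $\sigma$-field induced by $\Phi$.

Up to a constant factor, the following losses are Hilbertian:

- the squared $L_2$-distance on a bounded set, and the squared Hellinger distance;
- the $L_1$-distance between probability densities, or between uniformly bounded functions on $[0,1]^d$ (take for $\Phi(t)$ the indicator of the region under the graph of $t$);
- the loss $I(s\ne t)$ on any countable set (take $\Phi(t)=e_t/\sqrt2$ with orthonormal $e_t$), which covers testing and exact identification.

**Assumptions.**

(A1) There is a nonincreasing sequence $\gamma(k)\to0$ such that either (i) $\varphi(k)\le\gamma(k)$ for all $k$ and $\theta$, or (ii) $\beta(k)\le\gamma(k)$ for all $k$ and $\theta$.

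(A2) There is a number $v=v_n\ge1$ such that, for all $\theta$, all bounded measurable $\psi$, and all powers of two $h\le n$,
$$\operatorname{Var}_\theta\sum_{j=1}^h\psi(Z_j)\le v\,h\operatorname{Var}_\theta\psi(Z_1).\tag{2.1}$$

(A3) Either the laws of $(Z_1,\dots,Z_n)$ are dominated by a $\sigma$-finite measure, or the marginals $P_\theta$ are uniformly absolutely continuous with respect to a probability measure $\mu$. The latter means that $\sup_\theta P_\theta(A)\to0$ as $\mu(A)\to0$.

*Remark 2.1.* Assumption (A3) serves only to apply the minimax theorem. Its second alternative says nothing about joint laws, which may be singular. It holds if the $P_\theta$ have uniformly bounded densities with respect to a probability measure, or if they form a totally bounded set in total variation.

Under $\varphi$-mixing, (A2) is automatic. The following is a form of a bound of Ibragimov (1975).

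**Lemma 2.1.** *Under* (A1)(i), *Assumption* (A2) *holds with*
$$v_n=200\exp\Big\{6\sum_{i\ge0,\ 2^i\le n}\gamma(2^i)^{1/2}\Big\}.$$
*In particular, $v_n=n^{o(1)}$, and $v_n$ is bounded if $\sum_i\gamma(2^i)^{1/2}<\infty$.*

Fix an integer $\ell\ge16$; in applications it is a multiple of $\log n$. Let $g$ be the least power of two with $\gamma(g)\le e^{-16}$, and set
$$\lambda(h)=\min\Big\{\ell,\log\frac1{\gamma(h)}\Big\},\qquad L=\Big(\sum_{g\le h\le n}\lambda(h)^{-1/2}\Big)^2.\tag{2.2}$$
Here and below, $h$ runs over powers of two. Since $\lambda(h)\ge16$ for $h\ge g$, we always have $L=O(\log^2n)$. If $\gamma(k)=O(k^{-a})$ for some $a>0$ and $\ell\ge\log n$, then $\lambda(2^j)\ge c(j+1)$ in the range of the sum, and $L=O(\log n)$.

We arrange the data in a *stream*, which delivers $\ell$ observations at each step $i=1,2,\dots$.

- In case (i), step $i$ delivers $Z_{(i-1)\ell+1},\dots,Z_{i\ell}$.
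- In case (ii), we take $\ell$ independent copies of the whole sequence, and step $i$ delivers the $i$-th term of each.

**Lemma 2.2.** *Assume* (A1) *and* (A2). *Let $i\ge0$ and $g\le h\le n$. Let $\psi$ be a function from $\mathcal Z$ into a Euclidean space, with $\|\psi\|\le2$, which may depend measurably on the first $i$ steps of the stream. Set $\xi=\int\psi\,dP_\theta$. There is a statistic $\hat\xi_h$, computed from $\psi$ and the first $i+2h$ steps by a rule not involving $\theta$, such that for all $\theta$*
$$\mathcal E_\theta\|\hat\xi_h-\xi\|^2\le\frac{72\,v}{\lambda(h)\,h}\,\mathcal E_\theta\!\int\|\psi-\xi\|^2dP_\theta+16e^{-\ell}.\tag{2.3}$$

This lemma is the only property of the stream that will be used.

## 3. Formulation and proof of main results

Set
$$\varepsilon_n=n^2e^{-\ell/2}\ \text{ in case (i)},\qquad \varepsilon_n=n^2e^{-\ell/2}+4\ell\,\gamma([n/2\ell])\ \text{ in case (ii)}.$$

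**Theorem 3.1.** *Suppose that* (A1)–(A3) *hold, and let $m\ge1$ satisfy*
$$n\ge4000\,\ell\,m\,(g+vL).\tag{3.1}$$

(a) *Let $\sigma_\theta$, $\theta\in\Theta$, lie in the unit ball of a separable Hilbert space. For every estimate $T=T(W_1,\dots,W_m)$ in the independent case, there is an estimate $\hat T=\hat T(Z_1,\dots,Z_n)$ such that*
$$\mathcal E_\theta\|\hat T-\sigma_\theta\|^2\le2\,\mathcal E_\theta\|T-\sigma_\theta\|^2+\varepsilon_n\quad\text{for all }\theta.\tag{3.2}$$

(b) *Let $t_\theta\in\mathcal T$, and let $w$ be a Hilbertian loss. For every $\mathcal T$-valued $T=T(W_1,\dots,W_m)$, there is a $\mathcal T$-valued $\hat T=\hat T(Z_1,\dots,Z_n)$ such that*
$$\mathcal E_\theta w(\hat T,t_\theta)\le10\,\mathcal E_\theta w(T,t_\theta)+6\varepsilon_n\quad\text{for all }\theta.\tag{3.3}$$

**Corollary 3.1.** *Let $\mathcal P$ be a uniformly absolutely continuous family of laws on $\mathcal Z$, let $t(P)$ be a parameter, and let the loss be Hilbertian. Let $R_n^0$ be the minimax risk for $n$ independent observations. Let $R_n^\gamma$ be the minimax risk over all stationary sequences with marginal in $\mathcal P$ and $\varphi(k)\le\gamma(k)$, where $\gamma(k)\downarrow0$. For every $K>0$ and all large $n$,*
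$$R_n^0\le R_n^\gamma\le10R^0_{m_n}+n^{-K},$$
*where $m_n=n^{1-o(1)}$ depends only on $\gamma$ and $K$. If $\gamma(k)=O(k^{-a})$ for some $a>0$, in particular if $\sum\gamma(k)<\infty$, one may take $m_n=[cn/\log^2n]$ with $c>0$. Consequently, if $R_n^0=n^{-s+o(1)}$, then $R_n^\gamma=n^{-s+o(1)}$, however slowly $\gamma$ decreases.*

The next result covers sup-norms, operator norms and other metrics. Only the logarithm of Kolmogorov's entropy enters the error bound.

**Theorem 3.2.** *Suppose that* (A1)–(A3) *hold with $\gamma(k)=O((\log k)^{-6})$. Let $A>0$ and $n\ge3$. Let the parameters $t_\theta$ lie in a separable metric space $(\mathcal T,d)$ and be covered by $N$ closed balls of radius $r$. Let $k\ge1$ be an integer with $\log N\le2^k\le n^A$. Suppose that an estimate $T$ in the independent case, based on $m$ observations, satisfies*
$$\sup_\theta\Pr\nolimits_\theta\{d(T,t_\theta)>r\}\le1/3 .$$
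*There is a constant $C$, depending only on $A$ and $\gamma$, with the following property. If $n\ge Cvm\log^5n$, then some randomized estimate $\hat T$ based on $Z_1,\dots,Z_n$ satisfies*
$$\sup_\theta\Pr\nolimits_\theta\{d(\hat T,t_\theta)>(6k+7)r\}\le C/\log n .$$

Some restriction on the loss is unavoidable.

**Proposition 3.1.** *Let $a>0$, and let $m=m_n\le n$ satisfy $m/n^{(a+2)/(a+3)}\to\infty$. For each $n$ there are a model on a finite set, with $\varphi(k)\le C_ak^{-a}$, and a decision problem with losses $0$ and $1$, such that the minimax risk tends to $0$ for $m$ independent observations and to $1$ for $Z_1,\dots,Z_n$. In particular, no randomization of $Z_1,\dots,Z_n$ approximates $P_\theta^m$ in total variation uniformly in $\theta$.*

*Remark 3.1.* Consider the regression-type model of Roussas and Yatracos (1996), with design densities bounded by a constant $M$. Their Lipschitz condition on the conditional densities makes the marginals with uniform design a totally bounded set. Every other marginal is at most $M$ times one of these, so (A3) holds.

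Corollary 3.1 then gives the independent-case $L_1$ minimax exponent for the regression-type function and its derivatives, with no rate of $\varphi$-mixing. This is so whatever that exponent is, including irregular families for which it exceeds $q/(2q+d)$. Overlapping lag vectors cause no difficulty.

*Remark 3.2.* The factor $v$ in (3.1) has the right order. Consider the chain which takes a fresh value from $P$ with probability $1/b$ at each step, and otherwise stays put. It has $g\le32b$ and $v\le2b$, and its first $n$ terms are generated by about $n/b$ independent observations.

Nor can (A1) be dropped. Let $U,U'$ be independent and uniform on an unknown subspace over the field of $p>n$ elements, $p$ prime, and set $Z_j=U+jU'$. Any $n$ consecutive terms are pairwise independent, so $v=1$, but they span at most two dimensions.

**Proof of Theorem 3.1.** *Step 1: Bayes risks and a random delay.* Let $\theta$ be random, with a prior of finite support. Then $\sigma=\sigma_\theta$ lies in a Euclidean space. Given $\theta$, generate the stream and, independently of it, $W_1,W_2,\dots$ with law $P_\theta$.

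Let $B(i,u)$ be the Bayes quadratic risk for estimating $\sigma$ from the first $i$ steps of the stream together with $W_1,\dots,W_u$. It is nonincreasing in $i$ and at most $1$. Set $B(\infty,u)=0$ by convention. For a random vector $U$, write $\|U\|_2=(\mathcal E\|U\|^2)^{1/2}$.

Let $\nu=[n/2\ell]$, and define
$$s_h=\Big(\frac{72v}{\lambda(h)}\Big)^{1/2},\qquad S=\sum_{g\le h\le n}s_h=(72vL)^{1/2},\qquad c_h=\frac{S\,s_h}{h}.$$
Since $\nu\ge n/4\ell$, condition (3.1) gives
$$m(4g+6S^2)\le\nu/2.\tag{3.4}$$
Let $h_0$ be the least power of two not smaller than $\max(g,S^2)$, and let $h_1$ be the largest power of two not exceeding $\nu$. By (3.4), $h_0\le h_1$. From now on, sums over $h$ extend from $h_0$ to $h_1$.

In this range $c_h$ is decreasing and $c_h\le S^2/h\le1$. Hence there is a random variable $\tau$, with values in $\{2h_0,4h_0,\dots,2h_1,\infty\}$, such that
$$\Pr(\tau>2h)=c_h,\qquad h_0\le h\le h_1 .$$

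*Step 2: trading one independent observation.* We claim that, for all $i,u\ge0$,
$$B(i,u+1)\ge\mathcal E\,B(i+\tau,u)-8n^{1/2}e^{-\ell/2}.\tag{3.5}$$

Let $\mathcal G_j$ be generated by the first $j$ steps and $W_1,\dots,W_u$, and let $M_j=\mathcal E(\sigma\mid\mathcal G_j)$. Write
$$\mathcal E(\sigma\mid\mathcal G_i,W_{u+1})-M_i=\psi(W_{u+1}),$$
where the function $\psi$ is determined by the data in $\mathcal G_i$. Choose a version with $\|\psi\|\le2$ everywhere. Set
$$G=B(i,u)-B(i,u+1),\qquad\xi=\int\psi\,dP_\theta,\qquad V=\mathcal E\int\|\psi-\xi\|^2dP_\theta .$$
By orthogonal projection,
$$G=\|\psi(W_{u+1})\|_2^2=\mathcal E\langle\sigma-M_i,\psi(W_{u+1})\rangle .$$
Given $\theta$ and $\mathcal G_i$, the law of $W_{u+1}$ is $P_\theta$. Therefore
$$G=\|\xi\|_2^2+V\qquad\text{and}\qquad G=\mathcal E\langle\sigma-M_i,\xi\rangle.\tag{3.6}$$

Decompose $\sigma-M_i=\Delta+\sum_h\Delta_h$ into the orthogonal terms
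$$\Delta=M_{i+2h_0}-M_i,\qquad\Delta_h=M_{i+4h}-M_{i+2h}\ \ (h<h_1),\qquad\Delta_{h_1}=\sigma-M_{i+2h_1}.$$
Apply Lemma 2.2 conditionally on $\theta$ and $W_1,\dots,W_u$, and then integrate. This gives $\mathcal G_{i+2h}$-measurable statistics $\hat\xi_h$ with
$$\|\xi-\hat\xi_h\|_2\le s_h(V/h)^{1/2}+4e^{-\ell/2}.$$
As $\mathcal E(\Delta_h\mid\mathcal G_{i+2h})=0$, we have $\mathcal E\langle\Delta_h,\xi\rangle=\mathcal E\langle\Delta_h,\xi-\hat\xi_h\rangle$. Also $\sum_h\|\Delta_h\|_2\le n^{1/2}$, because the sum has at most $n$ terms and their squares add up to at most $1$.

Put $x=\sum_hs_hh^{-1/2}\|\Delta_h\|_2$. The second identity in (3.6) yields
$$\begin{aligned}G&\le\|\Delta\|_2\|\xi\|_2+xV^{1/2}+4n^{1/2}e^{-\ell/2}\\&\le\tfrac12\big(\|\Delta\|_2^2+x^2\big)+\tfrac12\big(\|\xi\|_2^2+V\big)+4n^{1/2}e^{-\ell/2}.\end{aligned}$$
By the first identity in (3.6), the middle term equals $G/2$. By the Cauchy–Schwarz inequality, $x^2\le\sum_hc_h\|\Delta_h\|_2^2$. Thus
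$$G\le\|\Delta\|_2^2+\sum_hc_h\|\Delta_h\|_2^2+8n^{1/2}e^{-\ell/2}.$$
By the definition of $\tau$, the first two terms on the right add up to exactly $B(i,u)-\mathcal E B(i+\tau,u)$. This proves (3.5).

*Step 3: trading all of them.* Inequality (3.5) holds trivially for $i=\infty$. Apply it $m$ times, with independent copies $\tau_1,\dots,\tau_m$ of $\tau$:
$$\begin{aligned}B(0,m)&\ge\mathcal E B(\tau_1+\dots+\tau_m,0)-8n^{3/2}e^{-\ell/2}\\&\ge\Pr(\tau_1+\dots+\tau_m\le\nu)\,B(\nu,0)-8n^{3/2}e^{-\ell/2}.\end{aligned}$$
Since $4h_1>\nu$, the event in the last line is unchanged if each $\tau_j$ is replaced by $\min(\tau_j,4h_1)$. Moreover,
$$\mathcal E\min(\tau,4h_1)=2h_0+\sum_h2hc_h\le2h_0+2S^2\le4g+6S^2 .$$
By (3.4) and Markov's inequality, the event has probability at least $1/2$. As $n^{1/2}\ge32$, we obtain
$$B(\nu,0)\le2B(0,m)+\tfrac12n^2e^{-\ell/2}.\tag{3.7}$$

In case (i), the first $\nu$ steps of the stream are among $Z_1,\dots,Z_n$. In case (ii), take from the sample $\ell$ segments of length $\nu$, separated by gaps of length $\nu$. By successive use of Definition 2.1, their joint law is within $\ell\gamma(\nu)$ in total variation of the law of the first $\nu$ steps. The Bayes estimate may be taken in the unit ball, so its loss is at most $4$.

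In both cases, therefore, the Bayes risk based on $Z_1,\dots,Z_n$ is at most
$$2B(0,m)+\varepsilon_n',\qquad\text{where }\varepsilon_n'=\varepsilon_n-\tfrac12n^2e^{-\ell/2}.\tag{3.8}$$

*Step 4: from priors to risk functions.* Projecting $T$ onto the unit ball does not increase its risk, so assume $\|T\|\le1$. Set $b_\theta=2\mathcal E_\theta\|T-\sigma_\theta\|^2+\varepsilon_n'$.

Suppose first that the joint laws are dominated, and take the dominating measure to be a probability. The estimates with values in the unit ball form a convex, weakly compact subset $\mathcal D$ of the corresponding Hilbert-valued $L_2$ space. For a prior $\pi$ of finite support, let
$$F(\hat T,\pi)=\sum_\theta\pi(\theta)\big(\mathcal E_\theta\|\hat T-\sigma_\theta\|^2-b_\theta\big).$$
This function is affine in $\pi$. In $\hat T$ it is convex and norm-continuous on $\mathcal D$, hence weakly lower semicontinuous. The minimax theorem of Fan (1953) therefore gives
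$$\min_{\hat T}\sup_\pi F=\sup_\pi\min_{\hat T}F .$$
The right-hand side is at most $0$ by (3.8). This proves (3.2), with $\varepsilon'_n$ in place of $\varepsilon_n$.

Suppose now that the second alternative in (A3) holds. Take increasing finite partitions $\mathcal A_j$ which generate the $\sigma$-field of $\mathcal Z$. Let $T_j$ be the conditional expectation of $T$ under $\mu^m$, given the $\mathcal A_j$-cells of $W_1,\dots,W_m$. For every $M>0$,
$$\mathcal E_\theta\|T_j-T\|\le M^m\int\|T_j-T\|\,d\mu^m+2m\,P_\theta(dP_\theta/d\mu>M).$$
The integral tends to $0$ by martingale convergence. The last term tends to $0$ uniformly in $\theta$ as $M\to\infty$, because $\mu(dP_\theta/d\mu>M)\le1/M$. Hence, for some $j$, the risks of $T_j$ and $T$ differ by at most $n^2e^{-\ell/2}/4$ for all $\theta$.

The sequence of $\mathcal A_j$-cells of the observations satisfies (A1) and (A2), and its laws are dominated by counting measure. Apply the preceding case to this sequence and to $T_j$. This completes the proof of (a).

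*Step 5: Hilbertian losses.* Apply (a) to $\sigma_\theta=\Phi(t_\theta)$ and $\Phi(T)$, and call the resulting estimate $U$. Fix a sequence in $\mathcal T$ whose image is dense in $\Phi(\mathcal T)$. Let $\hat T$ be its first member with
$$\|U-\Phi(\hat T)\|\le\operatorname{dist}(U,\Phi(\mathcal T))+(\varepsilon_n/5)^{1/2}.$$
Then $\|\Phi(\hat T)-\sigma_\theta\|\le2\|U-\sigma_\theta\|+(\varepsilon_n/5)^{1/2}$. Hence $w(\hat T,t_\theta)\le5\|U-\sigma_\theta\|^2+\varepsilon_n$, and (3.3) follows. □

**Proof of Corollary 3.1.** Independent sequences belong to the class, which gives the first inequality. For the second, take $\ell=[(2K+6)\log n]+1$, so that $\varepsilon_n\le n^{-K-1}$. Apply Theorem 3.1(b) to an estimate whose maximal risk is within $\varepsilon_n$ of $R^0_m$. By Lemma 2.1 and the bounds following (2.2), condition (3.1) allows $m=[cn/(v_n\log^3n)]=n^{1-o(1)}$. For polynomial $\gamma$ it allows $m=[cn/\log^2n]$. □

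**Proof of Theorem 3.2.** We may assume that $n$ is large. The idea is to keep a list of candidates, and to reduce its size roughly to its square root in each round.

*Preparation.* Take $[90\log\log n]+1$ independent copies of $T$, and select one which lies within $2r$ of more than half of them, if there is one. This is the median device of Nemirovsky and Yudin (1983). By Hoeffding's inequality, the resulting estimate $T'$ satisfies
$$\Pr\nolimits_\theta\{d(T',t_\theta)>R\}\le\delta,\qquad\text{where } R=3r,\quad\delta=(\log n)^{-5}.$$

From the sample take $k+1$ segments of length $n'=[n/(2k+2)]$, separated by gaps of the same length. At a cost of $k\gamma(n')=O(\delta)$ in probability, we may treat them as independent.

Take $\ell=[6\log n]+1$. Since $k=O(\log n)$, condition (3.1) holds, for large $C$, with $n'$ in place of $n$ and with the sample size of $T'$ in place of $m$. Also $\varepsilon_{n'}=O(\delta)$. Thus Theorem 3.1(b) applies, on one segment and in any submodel, to any function of $T'$ with finitely many values, under the loss $I(s\ne t)$.

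*One round.* Let $\mathcal L$ be an ordered list of at most $\Lambda$ of the $N$ centres. Call $\theta$ *$\rho$-covered* if some member of $\mathcal L$ is within $\rho$ of $t_\theta$, and let $c(\theta)$ be the first such member. Put $D=\lceil\Lambda^{1/2}\rceil$ and $q=\lceil\log^2n\rceil$. Using one segment, we construct a list of at most $2qD$ members of $\mathcal L$. For each $\rho$-covered $\theta$, this list will $(\rho+2R)$-cover $\theta$, except with probability $O(1/q)$.

The first part of the new list consists of $qD$ independent uniform draws from $\mathcal L$. Let $\mathcal L_\theta$ be the set of members of $\mathcal L$ within $\rho+2R$ of $t_\theta$. If $\#\mathcal L_\theta\ge D$, the draws miss $\mathcal L_\theta$ with probability at most $(1-1/D)^{qD}\le e^{-q}$.

For the second part, give the members $c$ of $\mathcal L$ independent uniform labels $H(c)\in\{1,\dots,qD\}$. For each label $y$, consider the submodel of $\rho$-covered $\theta$ with $H(c(\theta))=y$, and the problem of identifying $c(\theta)$. In the independent case, estimate $c(\theta)$ by the first member of $\mathcal L$ which has label $y$ and lies within $\rho+R$ of $T'$; choose arbitrarily if there is none. Theorem 3.1(b) provides a corresponding estimate $\hat c_y$ based on the segment. Add all the $\hat c_y$ to the new list.

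Suppose that $\theta$ is $\rho$-covered and $\#\mathcal L_\theta<D$. If $d(T',t_\theta)\le R$, the members within $\rho+R$ of $T'$ include $c(\theta)$ and belong to $\mathcal L_\theta$. The probability that another member of $\mathcal L_\theta$ has the same label as $c(\theta)$ is at most $1/q$. So, averaged over the labels, the error probability in the independent case is at most $\delta+1/q$. Inequality (3.3) holds for each $\theta$ and each labelling, and can be averaged. It shows that $\hat c_{H(c(\theta))}=c(\theta)$, except with probability $10(\delta+1/q)+6\varepsilon_{n'}=O(1/q)$. This completes the round.

*Conclusion.* Start from the list of all $N$ centres, with $\rho=r$, and perform $k$ rounds on the first $k$ segments. The bounds on the sizes satisfy $\Lambda_{j+1}\le4q\Lambda_j^{1/2}$, so that
$$\Lambda_k\le16q^2N^{2^{-k}}\le16eq^2 .$$
Except with probability $O(k/q)=O(1/\log n)$, the final list $\rho$-covers $\theta$ with $\rho=r+2kR$.

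For each member $c$ of this list, use the last segment to test $d(c,t_\theta)\le\rho$ against $d(c,t_\theta)>\rho+2R$. In the independent case, accepting when $d(c,T')\le\rho+R$ has error probability at most $\delta$. By (3.3), there is a test based on the segment with error probability $O(\delta)$. Let $\hat T$ be the first accepted member, and arbitrary if there is none.

The probability that any of these tests errs is $O(q^2\delta)=O(1/\log n)$. If none errs and $\theta$ is covered, then some member is accepted, and $d(\hat T,t_\theta)\le\rho+2R=(6k+7)r$. □

## Appendix

**Proof of Lemma 2.1.** Take $\psi$ bounded with $\operatorname{Var}\psi(Z_1)=1$. Let $x_j$ be $2^{-j/2}$ times the standard deviation of $\sum_{t=1}^{2^j}\psi(Z_t)$, so that $x_0=1$.

In a sum of $2^{j+1}$ terms, shift the second half forward by $q_j=2^{[j/3]}$ places. This changes the standard deviation by at most $2q_j$. We use the inequality of Ibragimov (1962): square integrable functions of the past, and of the future at lag $k$, have correlation at most $2\varphi(k)^{1/2}$ in absolute value. It gives
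$$x_{j+1}\le\big(1+2\gamma(q_j)^{1/2}\big)^{1/2}x_j+2^{1/2-j/6}\le\exp\{\gamma(q_j)^{1/2}\}\,x_j+2^{1/2-j/6}.$$
Since $\sum_{j\ge0}2^{1/2-j/6}<13$, it follows that $x_j\le14\exp\{\sum_{i<j}\gamma(q_i)^{1/2}\}$. Each power of two occurs at most three times among the $q_i$. Squaring gives the result. □

**Proof of Lemma 2.2.** Fix $\theta$, and write $\lambda=\lambda(h)$. Then $16\le\lambda\le\ell$ and $\gamma(h)\le e^{-\lambda}$. We form $\ell$ blocks of $h$ consecutive observations, all delivered by step $i+2h$.

- In case (i), block $j$ consists of the $Z_t$ with $i\ell+(2j-1)h<t\le i\ell+2jh$.
- In case (ii), block $j$ consists of the terms $i+h+1,\dots,i+2h$ of copy $j$.

On an enlarged probability space there are substitute blocks with two properties. First, they have the law of $(Z_1,\dots,Z_h)$, and are independent of one another and of the first $i$ steps. Second, for any $D$ prescribed indices, the probability that all the corresponding blocks differ from their substitutes is at most $\gamma(h)^D$.

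In case (i), proceed successively. Given the observations up to time $i\ell+2(j-1)h$ and the earlier substitutes, the law of block $j$ is within $\gamma(h)$ in total variation of the stationary law. Use a maximal coupling of these two laws.

In case (ii), apply the lemma of Berbee (1979) independently in each copy. It provides a block with the same law, independent of the past of that copy, which differs from the original with probability at most $\beta(h)$.

Let $D=\lceil2\ell/\lambda\rceil$, so that $D\le3\ell/\lambda<\ell/4$. The probability that $D$ or more blocks differ from their substitutes is at most
$$\binom{\ell}{D}e^{-\lambda D}\le\Big(\frac{e\lambda}{2}\,e^{-\lambda}\Big)^D\le e^{-\lambda D/2}\le e^{-\ell}.\tag{A.1}$$

For each coordinate of $\psi$, compute its $\ell$ block averages, discard the $D$ largest and the $D$ smallest, and average the rest. Let $\hat\xi_h$ be the projection of the resulting vector onto the ball of radius $2$. This ball contains $\xi$, so projection does not increase the error, and the squared error is at most $16$.

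Fix a coordinate. Let $y_j$ and $y_j^*$ be the original and the substitute block averages, minus that coordinate of $\xi$. If at most $D$ blocks differ, the order statistics satisfy
$$y^*_{(j-D)}\le y_{(j)}\le y^*_{(j+D)},\qquad D<j\le\ell-D .$$
So the trimmed sum lies between two sums, each of which omits $2D$ terms from $\sum_jy_j^*$. The absolute error of the trimmed mean is therefore at most
$$\frac2\ell\Big\{\Big|\sum_jy_j^*\Big|+\Big(2D\sum_jy_j^{*2}\Big)^{1/2}\Big\}.\tag{A.2}$$

Given the first $i$ steps, $\psi$ is fixed, and the $y_j^*$ are independent and centred. By (A2), their common variance $\kappa$ is at most $v/h$ times the $P_\theta$-variance of that coordinate of $\psi$. The conditional mean square of (A.2) is at most
$$8(1+2D)\kappa/\ell\le24D\kappa/\ell\le72\kappa/\lambda .$$
Sum over the coordinates and take expectations. The exceptional event in (A.1) is the same for all coordinates and contributes at most $16e^{-\ell}$. This is (2.3). □

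**Proof of Proposition 3.1.** Let $\theta$ range over the one-to-one maps from $\{1,\dots,n^3\}^2$ into $\mathcal Z=\{1,\dots,n^8\}$. Let $A_t,I_t,J_t$, $t\in\mathbb Z$, be independent. Here $A_t$ and $I_t$ are uniform on $\{1,\dots,n^3\}$, and $\Pr(J_t=j)=c_a(j+1)^{-a-2}$ for $j\ge0$. Set
$$Z_t=\theta(A_{t-J_t},I_t).$$

The event that $J_t<t$ for all $t\ge k$ is independent of $(Z_t)_{t\le0}$. On this event, $(Z_t)_{t\ge k}$ is a function of variables with positive indices. Hence
$$\varphi(k)\le\sum_{t\ge k}\Pr(J_t\ge t)\le C_ak^{-a}.$$

A decision is a list of $m$ points of $\mathcal Z$. The loss is $0$ if they lie in the range of $\theta$ and their preimages have distinct first coordinates, and it is $1$ otherwise. The law $P_\theta$ is uniform on the range of $\theta$. So reporting $m$ independent observations has risk at most $m^2/n^3\to0$.

Now observe $Z_1,\dots,Z_n$, and give $\theta$ the uniform prior. With probability at least $1-1/n$, the variables $I_1,\dots,I_n$ are distinct; condition on this event. The data are then a uniformly distributed sequence of distinct points, independent of the $J_t$. A point outside the data lies in the range of $\theta$ with conditional probability at most $n^6/(n^8-n)$.

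Apart from an event of probability $o(1)$, a successful procedure must therefore report the observations at $m$ distinct times. These times are chosen independently of the $J_t$. Arrange them in increasing order and pair them off consecutively. At least $m/6$ of the pairs have the form $(t,t+j)$ with $j\le6n/m$.

Such a pair produces equal first coordinates if $J_t=0$ and $J_{t+j}=j$. These events are independent for different pairs, and each has probability at least $c(m/n)^{a+2}$, where $c>0$ depends only on $a$. The probability of zero loss is thus at most
$$\exp\{-cm(m/n)^{a+2}/6\}+o(1),$$
which tends to $0$. □
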